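# Topological acquisition laws for optimally designed auxiliary sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many observations of an auxiliary Gaussian source are needed to resolve the ambiguities of a primary source, when the auxiliary response may be any 1-Lipschitz map with $q$ coordinates. For a tame immersed primary response without triple points, the best attainable squared target risk is comparable to the $(q+1)$th Lusternik–Schnirelmann level of an explicit discrimination profile. The comparison holds, after a constant rescaling of the counts, whenever the auxiliary count does not exceed the primary count. Thus a Borsuk–Ulam obstruction is the only limit on design. At clean crossings, the auxiliary count needed for risk of order $1/n$ is $n^{1/\nu_q}$, where $\nu_q$ is a min–max vanishing order of the target gap. Polynomial models that already identify their target realize every nonincreasing sequence of rational acquisition exponents in $(0,1)$. For subanalytic models we characterize when logarithmically many observations suffice, and show that a power of $n$ is otherwise necessary. The main comparison fails for general smooth targets and for triple points. A second topological law covers fibres of any size, with logarithmic losses.

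## 1 Introduction

A primary source can measure a parameter accurately within each small neighbourhood and still confuse distant parameter values. A second source is then added to tell them apart. Rasooli and Narimani [1] computed how often a given second source must be observed before a target can be estimated with squared risk of order $1/n$, where $n$ is the primary count. Their examples give two very different answers. A resolver that separates the competing branches by a fixed amount needs about $\log n$ observations. A response that vanishes where the branches touch needs a power of $n$.

In those examples a better design would remove the difference, because the ambiguous nuisance is a scalar and could be measured directly. This suggests a general question. Suppose that the auxiliary response may be chosen freely, subject only to bounds on its gain and on its number of coordinates, which we call channels. How many observations does the best choice need?

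With a vector nuisance the answer is not always logarithmic. The difference of two auxiliary responses changes sign when the two parameters are exchanged. It must therefore vanish somewhere on every sufficiently rich family of competing pairs. The designer can move these blind pairs to places where the target gap is small, but cannot remove them.

We show that this obstruction determines the optimal risk. The difficulty lies in attaining it. When the obstruction is absent, topology supplies a continuous separating map but does not bound its gain. The sets to be separated also become thinner as the counts grow. We construct a map whose separation grows linearly with the distance from the permitted blind pairs, with one constant for all counts.

The results comprise a global risk law for optimal designs, explicit acquisition exponents at crossings and tangencies, a criterion for logarithmic acquisition, and an analysis of the limits of the risk law.

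## 2 Related work and contribution

The closest work is [1]. It proves a target-weighted risk law for a scalar nuisance curve, and a repair law for one family of auxiliary responses at a tangency. Its response maps are fixed, as in the modulus and convex testing theories of [2, 3]. We retain the idea of weighting discrimination by the target gap. We allow any parameter dimension and optimize over all Lipschitz auxiliary responses.

Topological conditions for noiseless recovery are well developed [4, 5]. In particular, Melikhov [6] studies when $q$ added coordinates turn a map into an embedding. For an immersion without triple points, this happens exactly when the double-point set has an equivariant map to $S^{q-1}$ [6, Remark 1.3]. Our main theorem is a quantitative counterpart of that observation. It accounts for noise, a target and approximate double points, and it also gives the optimal risk when no embedding exists.

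Borsuk–Ulam lower bounds are classical for continuous measurements [7]. Lipschitz and noisy measurements are compared with entropy numbers in [8, 9], and the genus is used for adaptive measurements in [10]. In [11], Borsuk–Ulam is combined with a two-point statistical bound in a specific spectral-sensing model. Our lower bound belongs to this line of argument, and the min–max levels we use come from critical point theory [12]. The main advance is the matching upper bound for a general class of experiments. We know of no earlier result of this kind.

The construction replaces a map, one skeleton at a time, by maps from a finite list. That device comes from quantitative topology [13, 14]. Here the finiteness is supplied by o-minimal geometry [15, 16], and the replacement is made at all scales simultaneously. We also use McShane's extension formula [17]. Our smooth counterexample uses exponential growth of degrees along a mapping telescope, a familiar device in quantitative topology (compare [18]).

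## 3 Experiment and a global design theorem

Let $\Theta\subset\mathbb R^k$ be compact. Let the primary response $F:\Theta\to\mathbb R^D$ and the target $T:\Theta\to\mathbb R^{D'}$ be Lipschitz. A *design with $q$ channels* is a 1-Lipschitz map $G:\mathbb R^k\to\mathbb R^q$. For one unknown $x\in\Theta$ we observe, independently, $n$ blocks with law $N(F(x),I_D)$ and $m$ blocks with law $N(G(x),I_q)$. The optimal design risk is

$$
\mathcal R_q(n,m)=\inf_G\ \inf_{\widehat T}\ \sup_{x\in\Theta}\mathbb E_x|\widehat T-T(x)|^2 .
$$

Norms are Euclidean. Positive constants $c,C$, and those implicit in $\asymp$, may depend on $\Theta,F,T,q$ but not on the counts. For a pair $\omega=(x,y)$ write $\Delta F(\omega)=F(x)-F(y)$, and define $\Delta T$ and $\Delta G$ likewise.

We use three hypotheses.

* **(A) Local regularity.** There are $\delta,L>0$ such that $|x-y|\le\delta$ implies $|x-y|\le L|F(x)-F(y)|$.
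* **(B) No triple points.** Every fibre of $F$ has at most two points.
* **(C) Tameness.** The set $\Theta$ and the maps $F,T$ are definable in $\mathbb R_{\mathrm{an},\exp}$, the real field with restricted analytic functions and the exponential.

Condition (A) holds for a smooth response on a box or compact manifold whose Fisher information is positive definite everywhere. Condition (C) includes analytic maps on boxes and compact analytic manifolds, and the explicit flat functions of [1]. Branches may be tangent to any order.

For $w=(u,v)\in\mathbb R^{2k}$ put $\bar w=(v,u)$. A set is *symmetric* if this exchange preserves it, and a map $f$ is *odd* if $f(\bar w)=-f(w)$. The genus $\operatorname{gen}(A)$ of a compact symmetric set is the least $q$ for which there is a continuous odd map $A\to\mathbb R^q\setminus\{0\}$. It is zero for the empty set and infinite if $A$ meets the diagonal.

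Define the discrimination profile and its min–max levels by

$$
W_{n,m}(w)=\max_{\omega\in\Theta^2}|\Delta T(\omega)|^2
\exp\{-n|\Delta F(\omega)|^2-m|\omega-w|^2\},\tag{1}
$$

$$
\mathcal S_q(n,m)=\sup\Big\{\min_A W_{n,m}:\ A\subset\mathbb R^{2k}\text{ compact and symmetric},\ \operatorname{gen}(A)>q\Big\}.\tag{2}
$$

These definitions make sense for real $n,m\ge0$ and do not involve a design. The value $W_{n,m}(w)$ measures the risk caused by a blind pair at $w$. The first level, $\mathcal S_0=\max|\Delta T|^2e^{-n|\Delta F|^2}$, is a two-point profile of the type used in [1].

**Theorem 1 (global risk of the optimal design).** Under (A), (B) and (C), for each $q\ge0$ there is $\kappa>0$ such that

$$
\tfrac1{16}\,\mathcal S_q(n,m)\ \le\ \mathcal R_q(n,m)\ \le\ 2^{(D+q)/2}\,\mathcal S_q(\kappa n,\kappa m)\tag{3}
$$

for all integers $0\le m\le n$. The upper bound holds with the least-squares estimator.

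For a scalar target, the range $m\le n$ contains the whole acquisition problem at risk order $1/n$. Indeed, a multiple of a Lipschitz extension of $T$ attains that order with $m=n$.

### 3.1 Proof mechanism

The full proof is in Appendices S1–S3. For the lower bound, $\Delta G$ is odd and so vanishes somewhere on each set of genus greater than $q$. A two-point test near that zero gives the value (1).

For the upper bound, take $\eta$ slightly above the min–max level. The set $X=\{W\ge\eta\}$ then has genus at most $q$. The central step produces an odd 1-Lipschitz map $\gamma$ with

$$
|\gamma(w)|\ge c\operatorname{dist}(w,\mathbb R^{2k}\setminus X),\tag{4}
$$

where $c$ does not depend on $n$, $m$ or $\eta$.

To obtain (4), we first use tameness to choose nonvanishing odd maps on all the sets $X$ from a single definable family. We then cover the interior of $X$ by balls with radii proportional to their distance from the boundary. On the nerve of this cover, the odd map can be deformed until only finitely many different maps occur on the simplices. Finiteness gives both a Lipschitz bound and a lower bound on the modulus.

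Finally, (A) and (B) convert $\gamma$, a function of two parameters, into a design with $|\gamma|\le C(|\Delta F|+|\Delta G|)$. Together with (4), this bounds every target gap by a quantity that is integrable against the Gaussian noise.

## 4 Clean crossings and integer risk exponents

Let $\Theta$ be a compact analytic submanifold without boundary. Let $F$ be an analytic immersion satisfying (B), and let $T$ be analytic and not locally constant. Write

$$
\Sigma=\{(x,y):x\ne y,\ F(x)=F(y)\}.
$$

Call the crossings *clean* if $\Sigma$ is an analytic submanifold and every $\omega\in\Theta^2$ lies within $C|\Delta F(\omega)|$ of $\Sigma$ or of the diagonal of $\Theta^2$. Transverse crossings are clean, as are crossings of curves with nonparallel tangents.

Let $\operatorname{ord}(\sigma)\in\{0,1,\ldots,\infty\}$ be the vanishing order of $\Delta T|_\Sigma$ at $\sigma$. Define

$$
\nu_q=\inf\Big\{\max_A\operatorname{ord}:\ A\subset\Sigma\text{ compact and symmetric},\ \operatorname{gen}(A)>q\Big\},\tag{5}
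$$

with $\inf\varnothing=\infty$.

**Theorem 2 (min–max vanishing order).** Suppose that the crossings are clean. If $\nu_q<\infty$, then

$$
\mathcal R_q(n,m)\asymp(1+n)^{-1}+(1+m)^{-\nu_q},\qquad0\le m\le n.\tag{6}
$$

If $\nu_q=\infty$, then $\mathcal R_q(n,m)\le C\{(1+n)^{-1}+e^{-cm}\}$ in this range. In both cases a single design attains the upper bound at all counts.

When $1\le\nu_q<\infty$, the necessary and sufficient auxiliary count for risk $O(1/n)$ therefore has order $n^{1/\nu_q}$.

For example, let $\Theta=S^{d-1}$ with $d\ge2$, $F(x)=xx^{\mathsf T}$ and $T(x)=x_1$. The set $\Sigma$ is a sphere of genus $d$. The vanishing order is zero on the genus-one set $\{x_1\ne0\}$ and one elsewhere. Hence $\nu_q=1$ for $1\le q<d$, while $\nu_d=\infty$. Every design with fewer than $d$ channels needs order $n$ blocks, whereas $O(\log n)$ blocks suffice with $d$ channels.

## 5 Polynomial tangencies with prescribed acquisition exponents

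Dependence on the number of channels persists when the primary source already identifies the target. Fix integers $d\ge1$ and $p\ge2$. On the box $(b,t)\in[-2,2]^{d+1}$ put

$$
z=|b|^2-1,\qquad F(b,t)=\big(t-Q(b),\ bb^{\mathsf T},\ z^pb\big),\qquad T(b,t)=t.\tag{7}
$$

Here $Q$ is an odd polynomial that vanishes on the unit sphere. The map $F$ is an immersion, because $bb^{\mathsf T}$ has injective derivative at $b\neq0$ and $z^pb$ has injective derivative at $b=0$. Its only nontrivial fibres are $\{(b,t),(-b,t)\}$ with $|b|=1$, so it identifies $t$.

**Theorem 3 (acquisition staircases).** Consider (7) with $0\le m\le n$.

(a) If $d$ is odd and $Q=z\,b_1\cdots b_d$, then for $0\le q<d$,

$$
\mathcal R_q(n,m)\asymp(1+n)^{-1}+(1+n)^{-1/p}(1+m)^{-q}.\tag{8}
$$

(b) Given $d\ge2$ and rationals $1>\beta_1\ge\cdots\ge\beta_{d-1}>0$, one can choose $p$ and $Q$ so that, for $1\le q<d$,

$$
\mathcal R_q(n,m_n)=O(n^{-1})\quad\Longleftrightarrow\quad m_n=\Omega(n^{\beta_q}).\tag{9}
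$$

In both cases, for $q\ge d$ the auxiliary count needed for risk $O(n^{-1})$ has order $\log n$.

For $d=1$ and $q=0$, part (a) is the tangency law of [1, Theorem 4]. For $d=5$ and $p=2$, the optimal counts with one to five channels have orders

$$
n^{1/2},\qquad n^{1/4},\qquad n^{1/6},\qquad n^{1/8},\qquad\log n .
$$

They are attained by measuring $q$ coordinates of $b$, and no nonlinear design improves them. Appendix S5 gives the proof.

## 6 A criterion for logarithmic acquisition

Define the compact set of pairs near which the primary source has no Lipschitz control of the target:

$$
\Sigma^*=\bigcap_{K>0}\overline{\{\omega\in\Theta^2:|\Delta T(\omega)|>K|\Delta F(\omega)|\}} .
$$

**Theorem 4 (logarithmic or polynomial acquisition).** Suppose that $\Theta,F,T$ are globally subanalytic. Conditions (A) and (B) are not required.

(a) If some continuous $g:\mathbb R^k\to\mathbb R^q$ has $\Delta g\ne0$ throughout $\Sigma^*$, then one smooth design has risk at most $C\{(1+n)^{-1}+e^{-cm}\}$ at all counts.

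(b) Otherwise, $\mathcal R_q(n,m_n)=O(n^{-1})$ implies $m_n\ge n^a$ for some $a>0$ and all large $n$.

Under (A) and (B), case (a) occurs exactly when $\operatorname{gen}(\Sigma^*)\le q$.

An optimal requirement such as $(\log n)^2$ is therefore impossible in this class. The set $\Sigma^*$ may contain pairs with equal targets. In Theorem 3 it consists entirely of such pairs.

## 7 Two boundaries of the genus law

**Proposition 5 (triple points and smooth targets).**

(a) There is a polynomial model satisfying (A) and (C) in which $\mathcal S_1(\lambda,\lambda)\to0$ as $\lambda\to\infty$, but $\mathcal R_1(n,m)\ge3/16$ at all counts.

(b) There is a model satisfying (A) and (B), with polynomial $F$ and $C^\infty$ target, in which $\mathcal S_2(\lambda,\lambda)=O(\lambda^{-1})$, but

$$
\mathcal R_2(n,m)\ge c\exp\{-C\sqrt{\log(2+m)}\}\quad\text{at all counts}.
$$

Part (a) uses the triple cover of the circle, the standard example in [6, Remark 1.2]. In part (b), continuous separating maps exist but must wind exponentially often. The level (2) predicts the regular rate, while the true risk decays more slowly than every power. Smoothness therefore cannot replace tameness in Theorem 1.

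### 7.1 Fibres of arbitrary size

With triple points, an odd map need not come from a difference of responses. We build this requirement into the invariant. Let $U_q(\varepsilon,r)$ be the infimum of all $\eta>0$ for which some continuous $g:\mathbb R^k\to\mathbb R^q$ has $\Delta g\ne0$ on the closed $r$-neighbourhood in $\mathbb R^{2k}$ of

$$
P(\varepsilon,\eta)=\{\omega\in\Theta^2:|\Delta F(\omega)|\le\varepsilon,\ |\Delta T(\omega)|\ge\eta\}.
$$

This definition asks for neither a gain bound nor a separation margin.

**Theorem 6 (design risk with multiple fibres).** Under (A) and (C), for $n\ge2$ and $1\le m\le n$,

$$
c\,U_q\big(n^{-1/2},m^{-1/2}\big)^2\le\mathcal R_q(n,m)\le
U_q\Big(C\sqrt{\tfrac{\log n}{n}},\,C\sqrt{\tfrac{\log n}{m}}\Big)^2+\frac Cn .\tag{10}
$$

The existence of continuous separating maps thus still determines the design risk, up to a logarithmic factor in each count and the regular term $1/n$.

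## 8 Scope and implications for fusion design

Channels and repetitions are different resources. One additional channel can save a power of $n$ in repetitions, so the saving remains when cost is counted in scalar observations. When the number of channels is limited, the zeros of $\Delta G$ should be placed where the profile (1) is small. At a clean crossing, these are the places where the target gap vanishes to high order.

The results assume known responses, Gaussian noise with known covariance, fixed dimensions and a design chosen before sampling. The designs in Theorems 1 and 6 may depend on the counts, and we give no efficient algorithm for finding them. Theorem 1 loses a constant factor in the counts, so it does not give bounded acquisition windows of the kind obtained in [1] for fixed responses. We do not determine whether the logarithms in (10) can be reduced.

## 9 Conclusion

For tame immersed models without triple points, the risk of the best auxiliary source is a min–max level of a two-point profile. The maximum of the profile describes the primary source alone, and each added channel lowers the risk to the next level. The resulting acquisition requirements range from logarithmic to linear at clean crossings where consistent estimation is possible. They can follow any prescribed nonincreasing sequence of rational powers in $(0,1)$, even when the Fisher information is positive definite and the primary source identifies the target.

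## Appendices: complete proofs

| Main result | Complete proof |
|---|---|
| Theorem 1: global design risk | S1–S3 |
| Theorem 2: clean crossings | S4 |
| Theorem 3: acquisition staircases | S5 |
| Theorem 4: logarithmic criterion | S6 |
| Proposition 5: boundaries | S7 |
| Theorem 6: multiple fibres | S8 |

## S1 Gaussian bounds and tame families

Fix a design and put $H(\omega)=n|\Delta F(\omega)|^2+m|\Delta G(\omega)|^2$. The divergence between the two laws indexed by $\omega$ is $H(\omega)/2$. Nearest-target classification and the inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}}$ [19, Lemma 2.6] give, for every estimator and every pair,

$$
\sup_x\mathbb E_x|\widehat T-T(x)|^2\ge\tfrac1{16}|\Delta T(\omega)|^2e^{-H(\omega)/2}.\tag{S1.1}
$$

Since $G$ is 1-Lipschitz,

$$
\Delta G(w)=0\quad\Longrightarrow\quad|\Delta G(\omega)|\le\sqrt2\,|\omega-w|.\tag{S1.2}
$$

The scaled sample means equal $(\sqrt nF(x),\sqrt mG(x))+\xi$, where $\xi$ is standard normal of dimension at most $D+q$. Let $\hat x$ be the lexicographically first least-squares fit over $\Theta$, which is measurable. Its residual is at most $|\xi|$, so

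$$
H(\hat x,x)\le4|\xi|^2.\tag{S1.3}
$$

All upper bounds use the estimator $T(\hat x)$. In rate statements, zero counts are covered by boundedness of the maps.

"Definable" refers to $\mathbb R_{\mathrm{an},\exp}$ with real parameters. A collection of sets or maps is *uniformly definable* if it is contained in one definable family. The structure is o-minimal [16], and we use the following facts [15, Chapters 3, 6, 8 and 9].

* **(O1) Triviality.** Let $(X_a)$ be a definable family with finitely many definable families of subsets. The parameter set has a finite definable partition with this property: for any $a_0$ in a part, there is a definable family of homeomorphisms $X_a\to X_{a_0}$, indexed by that part, which respect the subsets.
* **(O2) Continuity in parameters.** For a definable family $(f_a)$ of continuous maps on a simplex, the parameter set has a finite partition into definably contractible cells, over each of which $(a,x)\mapsto f_a(x)$ is continuous.
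* **(O3) Triangulation.** A compact definable set is definably homeomorphic to a finite simplicial complex, with finitely many prescribed closed definable subsets corresponding to subcomplexes.

## S2 From continuous separation to linear separation

### S2.1 Finite local models

Let each of $Y_1,\ldots,Y_J\subset\mathbb R^N$ be a linear subspace or the complement of one. Given a simplicial complex $K$ with subcomplexes $K_1,\ldots,K_J$, call a continuous map $s:K\to\mathbb R^N$ *admissible* if $s(K_j)\subset Y_j$ for all $j$. The *pieces* of $s$ are its restrictions to closed simplices, read in barycentric coordinates under all orderings of the vertices.

**Lemma S1.** Fix $d_0$, the sets $Y_j$, and a uniformly definable collection $\mathcal F$ of maps. There is a finite set $\mathcal M$ of piecewise linear maps with the following property. If a locally finite complex of dimension at most $d_0$ has an admissible map $s$ with pieces in $\mathcal F$, then it has an admissible map $s'$ with pieces in $\mathcal M$. If $s$ is odd for a fixed-point-free simplicial involution preserving each $K_j$, then $s'$ can be chosen odd.

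*Proof.* For a simplex $\sigma$, let $Y_\sigma$ be the intersection of those $Y_j$ with $\sigma\subset K_j$. There are finitely many such sets, and $Y_{\sigma'}\subset Y_\sigma$ whenever $\sigma'$ is a face of $\sigma$.

We modify $s$ in stages $i=0,\ldots,d_0$. Before stage $i$, the map is admissible, its pieces lie in a uniformly definable collection, and its pieces of dimension less than $i$ lie in a finite set of definable maps. Both collections depend only on the fixed data.

For an $i$-simplex $\sigma$ there are only finitely many possibilities for $(Y_\sigma,s|_{\partial\sigma})$. Fix one. The members of the current family that are continuous, take values in $Y_\sigma$ and have these boundary values form a definable family. Apply (O2) and contract each cell to a point. This deforms $s|_\sigma$ to one of finitely many definable maps, within $Y_\sigma$ and with the boundary fixed. These homotopies are uniformly definable. Together they form an admissible homotopy on the $i$-skeleton that is stationary on the $(i-1)$-skeleton.

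Extend the homotopy over higher simplices, in order of dimension, using radial projection from (barycentre, 2):

$$
\sigma\times[0,1]\longrightarrow(\sigma\times\{0\})\cup(\partial\sigma\times[0,1]).
$$

Its values on $\sigma$ stay in $Y_\sigma$, because $Y_{\sigma'}\subset Y_\sigma$ for faces. On each simplex, the extension is a fixed semialgebraic construction applied to boundedly many uniformly definable maps. Its endpoint therefore satisfies the inductive hypothesis for stage $i+1$.

In the odd case no simplex is invariant, since its barycentre would be fixed. Choose the homotopy on one $i$-simplex from each exchanged pair and define it on the other by oddness. The extension preserves oddness.

After the last stage, all pieces belong to a fixed finite set. Replace each by its linear interpolant on an iterated barycentric subdivision, using the same number of iterations throughout. The interpolants agree on common faces and preserve oddness and linear constraints. A piece that avoids a subspace has positive distance from it. A sufficiently fine subdivision, depending only on the finite set, therefore preserves the remaining constraints. ∎

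### S2.2 Odd maps with linear growth

**Lemma S2.** Let $\mathcal X$ be a uniformly definable collection of compact symmetric subsets of $\mathbb R^{2k}$, each of genus at most $q$. There is $c>0$ such that every $X\in\mathcal X$ admits an odd 1-Lipschitz map $\gamma:\mathbb R^{2k}\to\mathbb R^q$ satisfying (4).

*Proof. Step 1: uniformly definable odd maps.* Embed $\mathcal X$ in a definable family $(X_a)$ of symmetric sets that avoid the diagonal. The map

$$
\pi(u,v)=\big(u+v,\ (u-v)(u-v)^{\mathsf T}\big)
$$

identifies exactly $w$ and $\bar w$. Apply (O1) to the sets $\pi(X_a)$, with the subsets specified by the signs of the matrix entries. In each part that contains a member of $\mathcal X$, take one such member as $X_{a_0}$. We obtain uniformly definable homeomorphisms $h_a:\pi(X_a)\to\pi(X_{a_0})$ that preserve those signs.

The signs of the matrix entries determine the sign vector of $u-v$ up to an overall sign. Hence exactly one point $(u',v')$ over $h_a(\pi(u,v))$ has $u'-v'$ with the same sign vector as $u-v$. Call it $\tilde h_a(u,v)$. This map is definable uniformly in $a$ and commutes with the exchange. It is continuous: near a point with $u_i\ne v_i$, the vector $u'-v'$ is recovered from its matrix $M$ as $\pm Me_i/\sqrt{M_{ii}}$, with a locally constant sign.

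Polynomial approximation and antisymmetrization give an odd polynomial map $X_{a_0}\to\mathbb R^q\setminus\{0\}$. Composing it with $\tilde h_a$ gives uniformly definable continuous odd maps $f_X:X\to\mathbb R^q\setminus\{0\}$ for all $X\in\mathcal X$.

*Step 2: a cover at all scales.* Fix $X$, and put $\ell(w)=\operatorname{dist}(w,\mathbb R^{2k}\setminus X)$ and $O=\{\ell>0\}$. Since $X$ avoids the diagonal, $|w-\bar w|\ge2\ell(w)$. Choose a maximal symmetric set $V\subset O$ whose distinct points satisfy

$$
|a-b|\ge\tfrac1{20}\max\{\ell(a),\ell(b)\}.
$$

By maximality and the Lipschitz property of $\ell$, every $w\in O$ satisfies $|w-a|<\ell(a)/19$ for some $a\in V$.

On the open ball $B_a=B(a,\ell(a)/10)$, the function $\ell$ lies between $0.9\,\ell(a)$ and $1.1\,\ell(a)$. A volume comparison shows that these balls form a locally finite cover of $O$, in which each ball meets a number of others bounded in terms of $k$. Its nerve $K$ is locally finite and has bounded dimension. The exchange acts on $K$ without fixed points, because $B_a\cap B_{\bar a}=\varnothing$.

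The functions $(1-10|w-a|/\ell(a))_+$ have sum at least $9/19$ on $O$. Normalizing them gives an equivariant map $\varphi:O\to K$ whose barycentric coordinates have local Lipschitz constant at most $C/\ell(w)$.

Let $\lambda:K\to\mathbb R^{2k}$ be affine on simplices and send each vertex $a$ to the point $a$. If the balls of a simplex all contain $w$, then its vertices lie within $\ell(w)/9$ of $w$. Thus $\lambda(K)\subset O$.

*Step 3: replacement.* The map $f_X\circ\lambda$ is odd and has no zero. Its pieces are uniformly definable over all $X\in\mathcal X$, since each is specified by $f_X$ and boundedly many vertices. Apply Lemma S1 with $K_1=K$ and $Y_1=\mathbb R^q\setminus\{0\}$. We obtain an odd map $s'$ with $c\le|s'|\le C$ whose pieces are $C$-Lipschitz. The constants do not depend on $X$.

Set $\gamma_0=\ell\cdot(s'\circ\varphi)$ on $O$ and $\gamma_0=0$ elsewhere. If $w\in O$ and $w'$ is close enough to $w$, then $\varphi(w)$ and $\varphi(w')$ lie in a common simplex. Hence

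$$
\limsup_{w'\to w}\frac{|\gamma_0(w')-\gamma_0(w)|}{|w'-w|}\le C .
$$

The same bound holds for $w\notin O$, because $|\gamma_0(w')|\le C\ell(w')\le C|w'-w|$. A bound at every point implies that $\gamma_0$ is $C$-Lipschitz. It is odd and satisfies $|\gamma_0|\ge c\ell$. Take $\gamma=\gamma_0/C$. ∎

## S3 The global design theorem

### S3.1 Conversion of an odd map into a design

**Lemma S3.** Under (A) and (B) there is $C$ such that, for every odd 1-Lipschitz $\gamma:\mathbb R^{2k}\to\mathbb R^q$, some design satisfies $|\gamma|\le C(|\Delta F|+|\Delta G|)$ on $\Theta^2$.

*Proof.* If $|x-y|\le\delta$, then $|\gamma(x,y)|\le|x-y|\le L|\Delta F|$, because $\gamma(x,x)=0$. It remains to treat $\mathcal P=\{(x,y)\in\Theta^2:|x-y|\ge\delta\}$, which we may assume nonempty.

There is $A_0$ such that all $\omega=(x,y)$ and $\omega'=(x',y')$ in $\mathcal P$ satisfy

$$
|y-y'|\le A_0\{|x-x'|+|\Delta F(\omega)|+|\Delta F(\omega')|\}.\tag{S3.1}
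$$

For $|y-y'|\le\delta$ this follows from (A) and the Lipschitz property of $F$. On the compact set where $|y-y'|\ge\delta$, the expression in braces has a positive minimum. Indeed, a zero would place the three distinct points $x,y,y'$ in one fibre.

Put $B=1+A_0$ and define, for $1\le i\le q$,

$$
g_i(u)=\min_{\omega'=(x',y')\in\mathcal P}\big\{\tfrac12\gamma_i(\omega')+B|u-x'|+B|\Delta F(\omega')|\big\}.
$$

Each $g_i$ is $B$-Lipschitz. For $\omega=(x,y)\in\mathcal P$ we have

$$
|g_i(x)-\tfrac12\gamma_i(\omega)|\le B|\Delta F(\omega)|.
$$

The upper estimate follows by taking $\omega'=\omega$. The lower one follows from $|\gamma_i(\omega)-\gamma_i(\omega')|\le|x-x'|+|y-y'|$ and (S3.1). Apply the same estimate to $\bar\omega$ and subtract. This gives $|\Delta g_i-\gamma_i|\le2B|\Delta F|$ on $\mathcal P$. Take $G=g/(B\sqrt q)$. ∎

### S3.2 Proof of Theorem 1

Let $G$ be a design and let $\operatorname{gen}(A)>q$. The odd map $\Delta G$ has a zero $w\in A$. By (S1.2),

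$$
\tfrac12H(\omega)\le n|\Delta F(\omega)|^2+m|\omega-w|^2 .
$$

Maximizing (S1.1) over $\omega$ bounds the risk below by $W_{n,m}(w)/16$. This proves the lower bound in (3).

For the upper bound, let $\mathcal X$ consist of all sets $\{W_{\alpha,\beta}\ge\eta\}$ with $\alpha,\beta>0$ and $\eta>\mathcal S_q(\alpha,\beta)$. They are symmetric and compact, because $W_{\alpha,\beta}$ is symmetric, continuous and tends to zero at infinity. They have genus at most $q$ by (2), and they are uniformly definable by (C).

Lemmas S2 and S3 give, for each $X\in\mathcal X$, a design with

$$
\ell(\omega):=\operatorname{dist}(\omega,\mathbb R^{2k}\setminus X)\le C\{|\Delta F(\omega)|+|\Delta G(\omega)|\},\qquad\omega\in\Theta^2 .
$$

For $m\le n$ it follows that $n|\Delta F|^2+m\ell^2\le C_1H$, where $C_1\ge1$ is the same for all $X$. Set $\kappa=1/(16C_1)$.

Let $m\ge1$ and $\eta>\mathcal S_q(\kappa n,\kappa m)$, and use the design for $X=\{W_{\kappa n,\kappa m}\ge\eta\}$. For each $\omega$, some $w$ at distance $\ell(\omega)$ from it has $W_{\kappa n,\kappa m}(w)\le\eta$. By (1),

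$$
|\Delta T(\omega)|^2\le\eta\exp\{\kappa n|\Delta F(\omega)|^2+\kappa m\ell(\omega)^2\}\le\eta e^{H(\omega)/16}.
$$

When $m=0$, the profile is constant and equals $\mathcal S_q(\kappa n,0)$, so the same conclusion holds for any design. Now (S1.3) gives

$$
\mathbb E_x|T(\hat x)-T(x)|^2\le\eta\,\mathbb Ee^{|\xi|^2/4}\le2^{(D+q)/2}\eta .
$$

Let $\eta$ decrease to $\mathcal S_q(\kappa n,\kappa m)$. ∎

## S4 Clean crossings

Conditions (A) and (C) hold, and (A) makes $\Sigma$ compact. Write $\tau=\Delta T|_\Sigma$ and $\nu=\nu_q$.

*Lower bound.* Near a point where the derivative of $T$ is nonzero, choose a pair whose distance and target gap both have order $(1+n)^{-1/2}$. Since $m\le n$, its value of $H$ is bounded for every design. Thus (S1.1) gives the term $(1+n)^{-1}$.

Suppose that $\nu<\infty$, and let $A$ attain (5). Every design has $\Delta G(\sigma)=0$ for some $\sigma\in A$. In normal coordinates on $\Sigma$ at $\sigma$, the Taylor polynomial of $\tau$ of degree $\nu$ is nonzero. By compactness, the norm of its coefficients is bounded below uniformly on $A$.

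Equivalence of norms on polynomials shows that its maximum modulus on a ball of radius $r\le1$ is at least $cr^\nu$. The remainder is $O(r^{\nu+1})$. For $r=r_1(1+m)^{-1/2}$ with $r_1$ small, some $\omega\in\Sigma$ within $r$ of $\sigma$ therefore has $|\tau(\omega)|\ge cr^\nu$. By (S1.2), $H(\omega)\le2r_1^2$. Then (S1.1) gives the term $(1+m)^{-\nu}$.

*Upper bound.* The cases $\nu=0$ and $\Sigma=\varnothing$ are immediate. Otherwise put $Z=\{\operatorname{ord}\ge\nu\}$ and $\rho(\sigma)=\min\{1,\operatorname{dist}(\sigma,Z)\}$, with $\rho=1$ if $Z$ is empty. The order is upper semicontinuous, so every compact symmetric subset of $\Sigma\setminus Z$ has maximal order less than $\nu$. By (5), it has genus at most $q$.

Let $\Pi$ be the nearest-point projection onto $\Sigma$ from a closed tube of small radius $r_0$. It is continuous and equivariant. The sets

$$
X_a=\{w:\operatorname{dist}(w,\Sigma)\le r_0,\ \rho(\Pi w)\ge a\},\qquad a>0,
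$$

form a definable family of compact symmetric sets of genus at most $q$. For $\sigma\in\Sigma$ we have $|\Pi w-\sigma|\le2|w-\sigma|$. Lemma S2 therefore gives odd 1-Lipschitz maps with

$$
|\gamma_a(\sigma)|\ge c\min\{r_0,(\rho(\sigma)-a)/2\}.
$$

These maps vanish on the diagonal. By Arzelà–Ascoli, a subsequence converges as $a\to0$ to an odd 1-Lipschitz map with $|\gamma|\ge c\rho$ on $\Sigma$. Lemma S3 gives one design with $|\Delta G|\ge c\rho$ on $\Sigma$.

By cleanness, each pair $\omega$ either satisfies $|\Delta T|\le C|\Delta F|$ or has a point $\sigma\in\Sigma$ with

$$
|\Delta T(\omega)|\le C|\Delta F(\omega)|+|\tau(\sigma)|,\qquad
\rho(\sigma)\le C\{|\Delta F(\omega)|+|\Delta G(\omega)|\}.
$$

For $\omega=(\hat x,x)$ and $1\le m\le n$, (S1.3) gives $|\Delta F|\le2|\xi|/\sqrt n$ and $\rho(\sigma)\le C|\xi|/\sqrt m$.

If $\nu<\infty$, Taylor's theorem gives $|\tau|\le C\rho^\nu$, and Gaussian moments prove (6). If $\nu=\infty$, analyticity makes $Z$ a union of components of $\Sigma$, on which $\tau$ vanishes. Then $\rho\ge c$ wherever $\tau\ne0$. The term $\tau(\sigma)$ vanishes unless $|\xi|^2\ge cm$, an event of probability at most $Ce^{-c'm}$. ∎

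## S5 Acquisition staircases

For part (b), choose $p$ and even integers $2\le a_1\le\cdots\le a_{d-1}<p$ with $\beta_j=1-a_j/p$. Choose an integer $N$ with $(2N+1)\beta_{d-1}\ge1$, and set

$$
Q(b)=b_1\sum_{j=1}^{d-1}z^{a_j}(b_1^2+\cdots+b_{j+1}^2)^N .\tag{S5.1}
$$

*Upper bounds.* For $q\le d$ use $G=(b_1,\ldots,b_q)$. Consider two parameters $(b,t)$ and $(b',t')$, and write $e=|\Delta F|$. Then $|t-t'|\le e+|Q(b)-Q(b')|$.

Since $b\mapsto(bb^{\mathsf T},z^pb)$ is an immersion, there is $\delta'>0$ such that $|b-b'|\le\delta'$ implies $|t-t'|\le Ce$. Suppose that $|b-b'|>\delta'$. The Frobenius-norm inequality

$$
|bb^{\mathsf T}-b'b'^{\mathsf T}|\ge|b-b'|\,|b+b'|/\sqrt2\tag{S5.2}
$$

gives $|b+b'|\le Ce$. Taking traces gives $|z-z'|\le Ce$. The last block of $F$ then gives $|z|^p|b-b'|\le Ce$. As $Q$ and $G$ are odd in $b$,

$$
|t-t'|\le Ce+2|Q(b)|,\qquad|z|\le Ce^{1/p},\qquad|G(b)|\le C(e+|\Delta G|).\tag{S5.3}
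$$

In part (a), $|Q|\le C|z||G|^q$. Together with (S1.3) and (S5.3), this proves the upper bound in (8).

In part (b), separating the terms $j\ge q$ and $j<q$ gives $|Q|\le C|z|^{a_q}|G|+C|G|^{2N+1}$. For $1\le m\le n$ the risk is therefore at most

$$
C\{n^{-1}+n^{-a_q/p}m^{-1}+m^{-(2N+1)}\}.
$$

This is $O(n^{-1})$ when $m=\Omega(n^{\beta_q})$.

For $q=d$, the case $|b-b'|>\delta'$ requires $|\xi|^2\ge cm$. The risk is then at most $C(n^{-1}+e^{-c'm})$, so $O(\log n)$ blocks suffice for every $q\ge d$.

*Lower bounds.* Varying only $t$ gives the term $(1+n)^{-1}$, as in S4. Put $z_0=c_0(1+n)^{-1/(2p)}$ with $c_0$ small. For $|b|^2=1+z_0$, the pair

$$
\omega(b)=\big((b,Q(b)),\ (-b,-Q(b))\big)
$$

lies in the box, has target gap $2|Q(b)|$, and satisfies $n|\Delta F|^2\le C$.

Let $q<d$, and let $V\subset\mathbb R^d$ be a subspace of dimension $q+1$. For any design, the Borsuk–Ulam theorem gives $b^*\in V$ on this sphere with $\Delta G(\omega(b^*))=0$. Put $r=(1+m)^{-1/2}$. Increase the modulus of every coordinate of $b^*$ by $r$ and rescale back to the sphere. The resulting point satisfies

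$$
|b-b^*|\le Cr,\qquad|b_i|\ge c(|b_i^*|+r)\quad(1\le i\le d).
$$

By (S1.2), $H(\omega(b))\le C$. Hence the risk is at least $cQ(b)^2$.

For (a), let $V$ consist of the vectors of values at $1,\ldots,d$ of polynomials of degree at most $q$. A nonzero vector in $V$ has at most $q$ zero coordinates. By compactness, at least $d-q$ coordinates of $b^*$ have modulus at least $c$. Thus $|Q(b)|\ge cz_0r^q$, which proves (8).

For (b), let $V$ be spanned by the first $q+1$ coordinate vectors. All terms in (S5.1) have the same sign, and the term $j=q$ gives $|Q(b)|\ge cz_0^{a_q}r$. The risk is at least $c(1+n)^{-a_q/p}(1+m)^{-1}$, which proves necessity in (9).

Finally, for any $q$, take $b$ on the sphere with equal coordinates. Then (S1.1) gives risk at least $c(1+n)^{-a/p}e^{-Cm}$, with $a=1$ in part (a) and $a=a_1$ in part (b). Since $a<p$, order $\log n$ blocks are necessary. ∎

## S6 The logarithmic criterion

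In case (a), smooth approximation and rescaling give a smooth design with $|\Delta G|\ge c$ on an open neighbourhood of $\Sigma^*$. By compactness and the definition of $\Sigma^*$, there is $K$ such that $|\Delta T|\le K|\Delta F|$ outside this neighbourhood. For $n\ge1$, (S1.3) gives

$$
|T(\hat x)-T(x)|^2\le4K^2|\xi|^2/n+C\,\mathbf 1\{4|\xi|^2\ge c^2m\}.
$$

This proves (a).

For (b) we use two standard facts about globally subanalytic sets [16]. A point in the closure of such a set is the endpoint of a continuous path that otherwise lies in the set. A globally subanalytic function that tends to zero as $\varepsilon\downarrow0$ is bounded, for small $\varepsilon$, by a positive power of $\varepsilon$.

Fix $K$ and put $P_\varepsilon=P(\varepsilon,K\varepsilon)$. Let $\sigma\in\Sigma^*$. Then $\Delta F(\sigma)=0$, because $T$ is bounded. If $\Delta T(\sigma)\ne0$, then $\sigma\in P_\varepsilon$ for small $\varepsilon$. Otherwise choose a path from $\sigma$ into $\{|\Delta T|>K|\Delta F|\}$. On every initial segment, $|\Delta T|$ takes all sufficiently small positive values. A point of the path with $|\Delta T|=K\varepsilon$ lies in $P_\varepsilon$. In both cases $\operatorname{dist}(\sigma,P_\varepsilon)\to0$.

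These distance functions are 1-Lipschitz, so the convergence is uniform on $\Sigma^*$. Their maximum over $\Sigma^*$ is subanalytic in $\varepsilon$. It is therefore at most $\varepsilon^a$ for some $a>0$ and all small $\varepsilon$.

Take $\varepsilon=n^{-1/2}$ with $n$ large, and suppose that $m\le n^a$. In case (b), every design has a zero of $\Delta G$ on $\Sigma^*$. By (S1.2), some pair in $P_\varepsilon$ has $H\le3$. Thus $\mathcal R_q(n,m)\ge K^2e^{-3/2}/(16n)$. Choosing $K$ large in terms of the constant in $O(n^{-1})$ proves (b).

If $g$ exists, the odd map $\Delta g$ shows that $\operatorname{gen}(\Sigma^*)\le q$. Conversely, suppose that this genus bound holds. Approximation, antisymmetrization and rescaling give an odd 1-Lipschitz map with no zero on $\Sigma^*$. Under (A) and (B), Lemma S3 gives the required $g$, since $\Delta F=0$ on $\Sigma^*$. ∎

## S7 The two counterexamples

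### S7.1 Triple points

Let $\Theta$ be the unit circle in $\mathbb C$, with $F(x)=x^3$ and $T(x)=x$. For a scalar design, $G(e^{2\pi i/3}x)-G(x)$ has mean zero on the circle and so vanishes somewhere. The corresponding pair has $H=0$ and $|\Delta T|^2=3$. By (S1.1), $\mathcal R_1\ge3/16$.

Fix $\eta>0$. For large $\lambda$, the set $\{W_{\lambda,\lambda}\ge\eta\}$ lies in any prescribed neighbourhood of the two circles $\{(x,e^{\pm2\pi i/3}x)\}$. The determinant of $u,v\in\mathbb R^2$ is odd and does not vanish near these circles. Hence this set has genus at most one, and $\mathcal S_1(\lambda,\lambda)\le\eta$. ∎

### S7.2 A smooth target

Regard $S^3$ as the unit sphere in $\mathbb C^2$, with the involution $x\mapsto-x$. For $j\in\mathbb Z$ and $s\in[j,j+1]$, put $\theta=\pi(s-j)/2$. Let $\mathcal K\subset S^3\times\mathbb R$ consist of the points $(x,s)$ with

$$
x=\begin{cases}(\zeta\cos\theta,\ \zeta^3\sin\theta),&j\text{ even},\\(\zeta^3\sin\theta,\ \zeta\cos\theta),&j\text{ odd},\end{cases}\qquad|\zeta|=1 .
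$$

The slice at height $j$ is a great circle $C_j$. The part over $[j,j+1]$ is the mapping cylinder of the odd map $\zeta\mapsto\zeta^3$ from $C_j$ to $C_{j+1}$. Every bounded part of $\mathcal K$ therefore maps equivariantly to a circle.

Modulo the sign and the period two, $\mathcal K$ is a compact subanalytic subset of a compact manifold, and hence a neighbourhood deformation retract. Lifting gives $\rho>0$ and an equivariant retraction of the $\rho$-neighbourhood of $\mathcal K$ onto $\mathcal K$. Every compact invariant subset of this neighbourhood thus has an odd map to $\mathbb R^2\setminus\{0\}$.

Choose a smooth function $\chi(x,s)\in[0,1]$ that is even in $x$, periodic in $s$, equal to one on $\mathcal K$, and supported in the $\rho/2$-neighbourhood. On $\Theta=S^3\times[0,1]$ define

$$
F(x,h)=(xx^{\mathsf T},h),\qquad T(x,h)=e^{-1/\sqrt h}\,\chi(x,h^{-1}-1)\,x,\qquad T(x,0)=0,
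$$

where $x$ is read as a real vector. The target is $C^\infty$, because differentiation introduces only powers of $1/h$. Conditions (A) and (B) hold. Write $s=h^{-1}-1$.

*The risk.* For a design with two channels, put $g(x,s)=G(x,h)-G(-x,h)$. Suppose that $g$ has no zero on the part of $\mathcal K$ over $[0,J]$, where $J$ is a positive integer. Its winding number on $C_J$ is odd, and its winding number on $C_0$ is $3^J$ times as large. The loop $g(C_0)$ has length at most $4\pi$, so $|g|\le2\cdot3^{-J}$ somewhere on $C_0$.

Thus, whether or not $g$ has such a zero, some point of $\mathcal K$ over $[0,J]$ has $|g|\le2\cdot3^{-J}$. Take the least $J\ge1$ with $9^J\ge m$. The corresponding antipodal pair has $H\le4$ and $|\Delta T|\ge2e^{-\sqrt{1+J}}$. The stated lower bound follows from (S1.1).

*The level.* Suppose that $W_{\lambda,\lambda}(w)\ge K/\lambda$ with $K\ge1$, and let $\omega$ attain (1). For large $\lambda$,

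$$
|\Delta T(\omega)|\ge\sqrt K\max\{\lambda^{-1/2},|\Delta F(\omega)|\},\qquad
|\Delta F(\omega)|+|\omega-w|\le C\sqrt{\log\lambda/\lambda}.
$$

By (S5.2), $\omega$ lies within $C|\Delta F(\omega)|$ of a diagonal pair or of an antipodal pair $\sigma=((x,h),(-x,h))$. For a sufficiently large fixed $K$, the first case is impossible and $|\Delta T(\sigma)|\ge\lambda^{-1/2}$. Hence $(x,s)$ lies in the support of $\chi$, and $h\ge c(\log\lambda)^{-2}$.

Write $w=((u,h_1),(v,h_2))$. The continuous equivariant map

$$
w\longmapsto\Big(\frac{u-v}{|u-v|},\ \frac2{h_1+h_2}-1\Big)
$$

sends $w$ to within $C(\log\lambda)^{9/2}\lambda^{-1/2}$ of $(x,s)$. For large $\lambda$, it therefore maps $\{W_{\lambda,\lambda}\ge K/\lambda\}$ into the $\rho$-neighbourhood of $\mathcal K$. That superlevel set has genus at most two, so $\mathcal S_2(\lambda,\lambda)\le K/\lambda$. ∎

## S8 Fibres of arbitrary size

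If $0<\eta<U_q(n^{-1/2},m^{-1/2})$, every design has a zero of $\Delta G$ within $m^{-1/2}$ of a pair in $P(n^{-1/2},\eta)$. That pair has $H\le3$, and (S1.1) proves the lower bound in (10). The upper bound rests on the following lemma.

**Lemma S4.** Under (A) and (C) there are $C_2,c_2>0$ with this property. If $0<C_2\varepsilon\le\min\{r,1\}$ and $\eta>U_q(\varepsilon,r)$, then some design has $|\Delta G|\ge c_2r$ on $P(\varepsilon,\eta)$.

*Proof.* Let $g$ be a separating map as in the definition of $U_q$. If $r>\operatorname{diam}\Theta$, the $r$-neighbourhood of any pair meets the diagonal, so $P(\varepsilon,\eta)$ is empty. Assume therefore that $r\le\operatorname{diam}\Theta$.

*Step 1: compatible local inverses.* Put $h=\delta/(12L)$. Choose $x_1,\ldots,x_N\in\Theta$ such that the sets

$$
\Theta_i=\{x\in\Theta:|x-x_i|\le\delta/4,\ |F(x)-F(x_i)|\le h/4\}
$$

cover $\Theta$. Let $B_i$ be the closed ball of radius $h$ about $F(x_i)$. Write $i\sim j$ if $|x_i-x_j|\le\delta$. Define Lipschitz maps $\lambda_i:\mathbb R^D\to\mathbb R^k$ coordinatewise by

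$$
\lambda_i(\zeta)^{(a)}=\min\{x^{(a)}+2L|\zeta-F(x)|:\ x\in\Theta,\ |x-x_i|\le\delta/2\}.
$$

By (A), $\lambda_i(F(x))=x$ on $\Theta_i$.

If $i\sim j$, then $\lambda_i=\lambda_j$ on $B_i\cap B_j$. To see this, let $\zeta$ lie in both balls and let $x$ attain one of the minima for $i$. Comparison with $x_i$, using (A), gives $|\zeta-F(x)|\le3h$ and hence $|x-x_i|\le4Lh$. Also $|x_i-x_j|\le2Lh$. So $|x-x_j|\le\delta/2$, and $x$ is a competitor in the minimum for $j$. Exchanging $i$ and $j$ proves equality.

*Step 2: pointwise constraints.* Put $\rho=r/C_3$, with $C_3$ large enough that $\rho\le h/4$. Taking $C_2\ge C_3$ ensures that $\varepsilon\le\rho$. Let $X_{ij}$ be the closed $\rho$-neighbourhood of

$$
\{F(x):(x,y)\in P(\varepsilon,\eta)\cap(\Theta_i\times\Theta_j)\}.
$$

For $\zeta\in X_{ij}$, the point $(\lambda_i(\zeta),\lambda_j(\zeta))$ lies within $6L\sqrt k\,\rho$ of $P(\varepsilon,\eta)$. This is at most $r$ when $C_3$ is large. The continuous map $s=(g\circ\lambda_i)_{i\le N}$ then satisfies

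$$
s_i=s_j\ \text{ on }B_i\cap B_j\quad(i\sim j),\qquad s_i\ne s_j\ \text{ on }X_{ij}.\tag{S8.1}
$$

Fix a cube $\mathcal Q$ containing all the $B_i$, and hence all the $X_{ij}$. Apply (O1) to $\mathcal Q$ and the closed sets in (S8.1), with parameters $(\varepsilon,\eta,\rho)$. Within each part, the homeomorphisms carry solutions of (S8.1) to solutions.

If a part has a continuous solution, its base parameter has a definable one. Indeed, triangulate by (O3) and interpolate a continuous solution linearly on a fine subdivision. This preserves the equalities and, by compactness, the inequalities. We may therefore choose $s$ from a uniformly definable collection that does not depend on $(\varepsilon,\eta,\rho)$.

*Step 3: replacement.* Triangulate $\mathcal Q$ by a regular grid with the standard subdivision of each cube, using simplices of diameter between $\rho/2$ and $\rho$. Impose each constraint in (S8.1) on the simplices contained in the corresponding set. Lemma S1 gives a map $s'$ that is bounded by $C$ and is $C/\rho$-Lipschitz. It satisfies the imposed equalities, and $|s_i'-s_j'|\ge c$ on every simplex contained in $X_{ij}$.

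Set $G_0(x)=\rho s_i'(F(x))$ for $x\in\Theta_i$. Suppose that $x\in\Theta_i$ and $x'\in\Theta_j$ satisfy $|x-x'|\le\delta/2$ and $|F(x)-F(x')|\le h/4$. Then $i\sim j$, and any simplex containing $F(x')$ lies in $B_i\cap B_j$. Thus $s_i'(F(x'))=s_j'(F(x'))$. It follows that $G_0$ is well defined and that $|G_0(x)-G_0(x')|\le C|x-x'|$ for these pairs. All other pairs are a fixed distance apart and $G_0$ is bounded, so $G_0$ is $C$-Lipschitz on $\Theta$.

For $(x,y)\in P(\varepsilon,\eta)\cap(\Theta_i\times\Theta_j)$, any simplex containing $F(x)$ lies in $X_{ij}$. Hence $|\Delta G_0|\ge c\rho-C\varepsilon\ge c\rho/2$ when $C_2$ is large. Extend $G_0$ coordinatewise to $\mathbb R^k$ by McShane's formula and rescale. ∎

To finish the proof of Theorem 6, choose $t=C\sqrt{\log n}$ with $\Pr(|\xi|>t)\le1/n$. Put $\varepsilon=2t/\sqrt n$ and $r=C_4t/\sqrt m$, where $C_4>\max\{2C_2,2/c_2\}$. For large $n$, Lemma S4 applies to every $\eta>U_q(\varepsilon,r)$.

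On the event $|\xi|\le t$, (S1.3) shows that the pair $(\hat x,x)$ has $|\Delta F|\le\varepsilon$ and $|\Delta G|<c_2r$. Its target gap is therefore less than $\eta$. Since $T$ is bounded, the risk is at most $\eta^2+C/n$. Let $\eta$ decrease to $U_q(\varepsilon,r)$, and note that $U_q$ is nondecreasing in both arguments. Bounded $n$ is absorbed by the term $C/n$. ∎

## References

1. A. Rasooli and M. S. Narimani. Global minimax risk and acquisition laws for heterogeneous information fusion. arXiv:2609.06637, 2026.
2. D. L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.* 22:238–270, 1994.
3. A. Goldenshluger, A. Juditsky and A. Nemirovski. Hypothesis testing by convex optimization. *Electron. J. Statist.* 9:1645–1712, 2015.
4. M. Robinson and R. Ghrist. Topological localization via signals of opportunity. *IEEE Trans. Signal Process.* 60:2362–2373, 2012.
5. M. Kech, P. Vrana and M. Wolf. The role of topology in quantum tomography. arXiv:1503.00506, 2015.
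6. S. A. Melikhov. Lifting generic maps to embeddings. arXiv:1711.03518, 2017.
7. R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.* 63:469–478, 1989.
8. A. Cohen, R. DeVore, G. Petrova and P. Wojtaszczyk. Optimal stable nonlinear approximation. *Found. Comput. Math.* 22:607–648, 2022.
9. D. Krieg, E. Novak, L. Plaskota and M. Ullrich. Noisy nonlinear information and entropy numbers. arXiv:2510.23213, 2025.
10. M. Ullrich. A Borsuk–Ulam theorem for adaptive continuous measurements. arXiv:2610.33781, 2026.
11. Labelled coherent coupling overcomes a topological precision limit in passive spectral sensing. arXiv:2612.09060, 2026.
12. P. H. Rabinowitz. *Minimax Methods in Critical Point Theory with Applications to Differential Equations*. CBMS 65, American Mathematical Society, 1986.
13. G. R. Chambers, D. Dotterrer, F. Manin and S. Weinberger. Quantitative null-cobordism. *J. Amer. Math. Soc.* 31:1165–1203, 2018.
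14. P. Pansu. Théorie de l'homotopie quantitative. arXiv:2503.20335, 2025.
15. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
16. L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84:497–540, 1996.
17. E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.* 40:837–842, 1934.
18. M. Gromov and L. Guth. Generalizations of the Kolmogorov–Barzdin embedding estimates. *Duke Math. J.* 161:2549–2603, 2012.
19. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
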